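# Zero-block spaces for the structured distance to singularity: a short proof of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyman proved that, among all linear spaces of real or complex singular matrices containing a given singular matrix, a space defined by one rectangular zero block gives the smallest value of the Tikhonov regularized objective for the structured distance to singularity. We give a short, self-contained proof of this theorem. It uses one minimization over a closed set of matrices and one sequence of null vectors, and it treats both fields at once. It needs no topology on sets of subspaces, no decomposition of matrix pencils, and no polynomial null vectors. The same argument covers rectangular matrices with a prescribed rank bound.

## 1. Introduction

This paper concerns the structured distance to singularity. Given $A\in\mathbb F^{n\times n}$, with $\mathbb F=\mathbb R$ or $\mathbb C$, one seeks a perturbation $\Delta$ of least Frobenius norm in a prescribed linear space such that $A+\Delta$ is singular.

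Nyman [6] approaches this problem through *singular spaces*, which are linear spaces containing only singular matrices. The regularized method of [6] alternates between choosing a singular space and choosing a perturbation. The main theorem of that paper [6, Theorem 3.9] says that, among the singular spaces through a given singular matrix, a best choice can be found among those defined by a rectangular zero block in suitable bases. This is not a matter of inclusion: the skew-symmetric $3\times3$ matrices, for example, form a singular space that lies in no zero-block space [3, Example 5].

The proof in [6] has two parts. The first produces an optimal singular space. It puts a metric on a disjoint union of Grassmannians, shows by means of Stiefel representatives that the singular spaces form a compact subset, and uses the continuity of the objective in this metric. The second part places two matrices of the optimal space in a common zero-block space. It uses the generalized Schur decomposition [8] and, over $\mathbb R$, a further triangularization result for singular pencils [2, Lemma 6.1].

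The fact needed in the second part is classical. It follows from Kronecker's theory of pencils [5]; see also [1, 4]. The shortest earlier proof known to us is Draisma's [3, Proposition 7], which holds over every field with at least $n$ elements. It regards the pencil as a matrix over a polynomial ring, takes a normalized polynomial null vector, and compares coefficients. Substituting it into [6] would remove the Schur decompositions but leave the first part unchanged.

We simplify both parts. For the first, we minimize over matrices in an explicit closed set, so that subspaces never have to converge (Theorem 3.1). For the second, we choose unit vectors with $Nx_k=kMx_k$ for $k=1,2,\dots$, and this equation gives the zero block directly (Lemma 2.2). Only elementary linear algebra and the compactness of closed bounded sets in Euclidean space are used.

Several ingredients have precedents. The reduction to two matrices is Nyman's. Spans of null vectors of a pencil are familiar from the theory of reducing subspaces [9]. The closest precedent for our proof of Lemma 2.2 is the treatment of pencils of skew-symmetric forms by Panyushev and Yakimova [7, Lemmas A.1 and A.2], which they attribute to Bolsinov. They use a limit in a Grassmannian to show that all nonzero members of the pencil have the same image on the span of the generic kernels. Finally, sets like our closed set appear in [3, Section 3], where they serve to test the maximality of a singular space. Our contribution is the resulting short proof of Nyman's theorem. None of the cited results is used in it.

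### Notation

The symbols we use are collected below.

| Notation | Description |
|---|---|
| $\mathbb F$ | Either $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, "unitary" means real orthogonal. |
| $\mathfrak S_n(\mathbb F;M)$ | The family of singular spaces $S\subseteq\mathbb F^{n\times n}$ with $M\in S$. |
| $BV$ | The image of a subspace $V$ under a matrix $B$. |
| $B_{I,J}$ | The block of $B$ in rows $I$ and columns $J$. |
| $\operatorname{Proj}_S$ | Orthogonal projection onto $S$ in the Frobenius inner product. |

## 2. Singular spaces defined by a zero block

In this section, we describe zero-block spaces without coordinates and then construct one through two given matrices.

### 2.1. Zero-block spaces

**Definition 2.1.** A *zero-block space* is a set of the form
$$
Z(V,W)=\{B\in\mathbb F^{n\times n}: BV\subseteq W\},
$$
where $V,W\subseteq\mathbb F^n$ are subspaces with $\dim W=\dim V-1$.

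These are also known as compression spaces [4]. Each is a singular space, since it is linear and none of its elements is injective on $V$.

To see the block, take unitary matrices $X,Y$ such that the columns of $X$ indexed by $I$ span $W^\perp$ and the columns of $Y$ indexed by $J$ span $V$. Then
$$
Z(V,W)=\{B:(X^*BY)_{I,J}=0\},\qquad |I|+|J|=n+1 .
$$
Thus $Z(V,W)$ is defined solely by a zero-block constraint in the sense of [6, Proposition 2.8], and the changes of bases are unitary.

### 2.2. A zero-block space through two matrices

**Lemma 2.2.** *Let $M,N\in\mathbb F^{n\times n}$ be such that $N-kM$ is singular for every positive integer $k$. Then some zero-block space contains both $M$ and $N$.*

*Proof.* Choose unit vectors $x_k\in\mathbb F^n$ with
$$
Nx_k=kMx_k,\qquad k=1,2,\dots,
$$
and let $V$ be their span. The equation shows that $NV=MV$. It also shows that $\|Mx_k\|\le\|N\|_F/k\to0$, so an accumulation point of $(x_k)$ on the unit sphere of $V$ is a null vector of $M$. Hence $\dim MV<\dim V$. Any subspace $W\supseteq MV$ of dimension $\dim V-1$ now gives $M,N\in Z(V,W)$. ∎

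## 3. Structured distance to singularity

Section 3.1 recalls the regularized objective, and Section 3.2 proves the main theorem. Section 3.3 records an extension that is not needed for that proof.

### 3.1. Problem statement

Fix $A\in\mathbb F^{n\times n}$, a linear subspace $\mathcal T\subseteq\mathbb F^{n\times n}$, and $\varepsilon>0$. For $\Delta\in\mathcal T$ and a linear space of matrices $S$, the Tikhonov regularized objective is
$$
g_\varepsilon(\Delta,S)=\|\Delta\|_F^2+\frac1\varepsilon\|\operatorname{Proj}_{S^\perp}(A+\Delta)\|_F^2. \tag{3.1}
$$
In [6], the same function is written in terms of the coordinate vector $\delta$ of $\Delta$ in an orthonormal basis of $\mathcal T$. We do not need the assumption $A\in\mathcal T$ made there. For fixed $S$, the function (3.1) is a strictly convex quadratic in $\Delta$, so it has a minimum on $\mathcal T$.

The norm of the projection in (3.1) is the distance from $A+\Delta$ to $S$. Therefore
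$$
g_\varepsilon(\Delta,S)=\min_{N\in S}h(\Delta,N),\qquad
h(\Delta,N):=\|\Delta\|_F^2+\frac1\varepsilon\|A+\Delta-N\|_F^2. \tag{3.2}
$$

### 3.2. Optimality of zero-block spaces

**Theorem 3.1** (Nyman [6, Theorem 3.9]). *For every singular $M\in\mathbb F^{n\times n}$, there is a zero-block space $\widetilde S\in\mathfrak S_n(\mathbb F;M)$ such that*
$$
\min_{\Delta\in\mathcal T}g_\varepsilon(\Delta,\widetilde S)
=\min_{S\in\mathfrak S_n(\mathbb F;M)}\ \min_{\Delta\in\mathcal T}g_\varepsilon(\Delta,S).
$$
*In particular, the minimum over $S$ is attained.*

*Proof.* The set
$$
C=\{N\in\mathbb F^{n\times n}:\det(N-kM)=0\ \text{ for } k=1,2,\dots\}
$$
is closed, contains $0$, and includes every $S\in\mathfrak S_n(\mathbb F;M)$. The function $h$ is continuous, and its sublevel sets are bounded, because a bound on $h$ bounds both $\Delta$ and $A+\Delta-N$. Hence $h$ has a minimizer $(\Delta_*,N_*)$ on $\mathcal T\times C$.

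By Lemma 2.2, some zero-block space $\widetilde S$ contains $M$ and $N_*$. For all $\Delta\in\mathcal T$ and $S\in\mathfrak S_n(\mathbb F;M)$, equation (3.2) gives
$$
g_\varepsilon(\Delta_*,\widetilde S)\le h(\Delta_*,N_*)\le\min_{N\in S}h(\Delta,N)=g_\varepsilon(\Delta,S), \tag{3.3}
$$
where the first inequality uses $N_*\in\widetilde S$ and the second uses $S\subseteq C$. Since $\widetilde S$ itself belongs to $\mathfrak S_n(\mathbb F;M)$, both sides of the asserted identity equal $g_\varepsilon(\Delta_*,\widetilde S)$. ∎

**Remark 3.2.** The theorem contains the classical fact about pencils as a special case, so every proof must establish or cite that fact. Indeed, suppose that $\operatorname{span}\{M,N\}$ is a singular space, and take $A=N$ and $\mathcal T=\mathbb F^{n\times n}$. The right-hand side in Theorem 3.1 is then zero, while the left-hand side is zero only if $N\in\widetilde S$.

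### 3.3. Rectangular matrices and other rank bounds

Spaces of matrices with a prescribed rank bound are proposed in [6] as a topic for further study. The proof above adapts to them. Here $A\in\mathbb F^{m\times n}$, the set $\mathcal T$ is a linear subspace of $\mathbb F^{m\times n}$, and $g_\varepsilon$ and $h$ are given by (3.1) and (3.2).

**Proposition 3.3.** *Let $M\in\mathbb F^{m\times n}$ satisfy $\operatorname{rank}M\le r<\min(m,n)$. Among all linear spaces $S\ni M$ of $m\times n$ matrices of rank at most $r$, the quantity $\min_{\Delta\in\mathcal T}g_\varepsilon(\Delta,S)$ is minimized by a space*
$$
\widetilde S=\{B\in\mathbb F^{m\times n}:BV\subseteq W\},
$$
*where $V\subseteq\mathbb F^n$ and $W\subseteq\mathbb F^m$ are subspaces with $\dim V-\dim W=n-r$.*

*Proof.* The set $C=\{N:\operatorname{rank}(N-kM)\le r\text{ for }k=1,2,\dots\}$ is closed, contains $0$, and includes every admissible $S$. As before, $h$ has a minimizer $(\Delta_*,N_*)$ on $\mathcal T\times C$.

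Put $V=\sum_{k\ge1}\ker(N_*-kM)$, so that $N_*V=MV$. The restriction of $M-N_*/k$ to $V$ has nullity at least $n-r$, and hence rank at most $d:=\dim V-(n-r)$. Letting $k\to\infty$ gives $\dim MV\le d$. Since $d\le r<m$, we can choose $W\supseteq MV$ of dimension $d$.

The resulting space $\widetilde S$ contains $M$ and $N_*$. Its elements have nullity at least $n-r$, so it is admissible. The inequalities (3.3) complete the proof. ∎

In suitable orthonormal bases, this space is defined by one zero block whose side lengths sum to $m+n-r$.

## 4. Conclusion and future work

We proved the optimality of zero-block spaces over $\mathbb R$ and $\mathbb C$ by first finding an optimal matrix $N_*$ and then building a space around it from null vectors of $N_*-kM$. Like the original proof, ours is an existence argument. It does not predict the shape of an optimal block, and it does not give an efficient way to compute $N_*$. It would be useful to know for which structures $\mathcal T$ either can be done.

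## References

[1] M. D. Atkinson and N. M. Stephens. Spaces of matrices of bounded rank. *Quart. J. Math.*, 29:221–223, 1978.

[2] F. Dopico, V. Noferini, and L. Nyman. A Riemannian optimization method to compute the nearest singular pencil. *SIAM J. Matrix Anal. Appl.*, 45, 2024.

[3] J. Draisma. Small maximal spaces of non-invertible matrices. *Bull. London Math. Soc.*, 38, 2006. Numbering follows arXiv:math/0407240.

[4] D. Eisenbud and J. Harris. Vector spaces of matrices of low rank. *Adv. Math.*, 70:135–155, 1988.

[5] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, New York, 1959.

[6] L. Nyman. Singular spaces for computing the structured distance to singularity. arXiv preprint, March 2026.

[7] D. I. Panyushev and O. S. Yakimova. The argument shift method and maximal commutative subalgebras of Poisson algebras. *Math. Res. Lett.*, 15, 2008. Numbering follows arXiv:math/0702583.

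[8] G. W. Stewart. On the sensitivity of the eigenvalue problem $Ax=\lambda Bx$. *SIAM J. Numer. Anal.*, 9:669–686, 1972.

[9] P. Van Dooren. Reducing subspaces: definitions, properties and algorithms. In *Matrix Pencils*, Lecture Notes in Math. 973, pages 58–73. Springer, 1983.
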